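# FORGETTING IS CHEAP: NOISE, OUTLIERS AND CONFIDENCE IN MAXIMUM-NORM FIXED-POINT COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error-preserving repair bounds a fixed-point residual by the largest estimation error, so one corrupted reply can void its guarantee. We study maximum-norm nonexpansive self-maps of a cube of side $D$ when an adaptive adversary corrupts up to $f$ of $N$ replies arbitrarily and perturbs all others by at most $\delta$. For known $\delta$ and known $1\le f\le N/64$, we give an efficient randomized algorithm whose residual, with probability at least $1-\eta\ge3/4$, is of order at most

$$\frac DN+\delta\left(1+\frac{\ln\ln(1/\eta)}{\ln(N/f)}\right).$$

At any fixed confidence, a constant fraction of outliers therefore costs only a constant factor. The algorithm maintains nested boxes from which any earlier reply can be deleted at the price of two steps of progress. We prove a matching lower bound for all algorithms when the dimension is at least $8N$ and $\eta\ge\delta/D$. The iterated logarithm arises only when noise and outliers occur together: either one alone permits residual $O(D/N+\delta)$ deterministically, whereas no deterministic algorithm has this guarantee in all dimensions under noise and a fixed positive fraction of outliers.

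## 1 INTRODUCTION

Bellman and Shapley operators are nonexpansive in the maximum norm, and their values are usually estimated. With exact values, Halpern iteration reaches residual $O(D/N)$ after $N$ queries on a convex domain of diameter $D$ (Halpern, 1967; Sabach & Shtern, 2017). One-edge repair extends this to $O(D/N)+M$, where $M$ is the largest error in any reply (Anonymous, 2027).

The largest error is a fragile quantity. If the first reply falsely reports that the anchor is fixed, one-edge repair never leaves it. The minimum-motion rule of the same paper escapes such errors for contractions, once later replies are accurate. An adversary who keeps corrupting replies remains an obstacle. Repeating each query $2f+1$ times and taking coordinate medians neutralizes $f$ outliers, but gives only $O(Df/N+\delta)$, where $\delta$ bounds the other errors. When one reply in a hundred is corrupted, this bound stays proportional to $D$ for every budget.

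Consistency checks do not immediately help. A false reply can remain compatible with noisy replies for a long time, and restarting from it when it is exposed discards everything done since. This leads to our question: *can the residual depend on the accuracy of most replies, at the optimal rate, when a constant fraction are arbitrary?*

Our key observation is that an old reply can be removed without repeating the work that followed it. Each reply casts votes that move faces of a box inward. To remove a reply, we cancel, for every face, the first vote cast at or after it. Each later constraint then loses at most one unit of distance and gains one unit of room, so it remains valid. We obtain three results:

- **Error preservation under outliers.** For known $\delta$ and $f\le N/64$, the residual is $O(D/N+\delta)$ at any fixed confidence, in every dimension and without contraction.
- **The price of confidence.** Failure probability $\eta$ multiplies $\delta$ by $\Theta(1+\ln\ln(1/\eta)/\ln(N/f))$, for $\delta/D\le\eta\le1/4$ and dimension at least $8N$. At a fixed outlier fraction, no number of queries removes this factor.
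- **Contaminated heavy-tailed samples.** Under a known $p$th-moment bound, $1<p\le2$, and at constant confidence, the usual order of samples also tolerates the largest possible order of adversarial contamination.

## 2 RELATED WORK

**Inexact and stochastic fixed-point methods.** The closest work is Anonymous (2027), which supplies the error-preservation question and raises recovery from corrupted replies. Minibatching and recursive anchoring control stochastic errors in normed spaces (Bravo & Contreras, 2026; Diakonikolas et al., 2026a). Lee (2026) proves an $O(D/N+\delta\log N)$ bound for dual Halpern iteration in every norm, and an $O(\varepsilon^{-3}\log d)$ finite-variance sample bound in the maximum norm. The pathwise bounds of Anonymous (2027) and Lee (2026) involve a maximum or a weighted sum of all errors. Neither becomes small under a constant fraction of arbitrary replies.

**Computation with false answers.** Searching with a budget of lies is the Rényi–Ulam problem (Rivest et al., 1980; Pelc, 2002). We borrow the accounting of majority voting, in which two incompatible answers are discarded and charged to one error (Boyer & Moore, 1991). Interactive coding corrects errors by backtracking (Schulman, 1996), which our deletion rule avoids. For selection with imprecise comparisons, Ajtai et al. (2016) found a related tradeoff between queries and error amplification, and a related gap between deterministic and randomized algorithms. Scheinberg & Xie (2025) study smooth optimization with oracles that are corrupted with bounded probability.

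**Maximum-norm geometry.** Invariant boxes underlie the classical existence proofs of Sine (1979) and Soardi (1979). Our lower bound partitions space according to the dominant coordinate of the displacement from a hidden point. These are the pyramids used by Chen et al. (2025). Diakonikolas et al. (2026b) use maps that move nearly dominant coordinates to prove exact-oracle lower bounds. We give each pyramid its own slowly increasing drift, which converts a small outlier budget into amplified noise.

## 3 FACE VOTING: MECHANISM AND GUARANTEES

Face voting produces a pool in which most points have small residual. A selection step turns the pool into one output. We then show that the loss in this second step is unavoidable.

**Setting.** Let $C=[-D/2,D/2]^d$. All norms and distances use the maximum norm. A nonexpansive map $T:C\to C$ is fixed before the run, and $\mathrm{res}_T(x)=\|x-T(x)\|$. An algorithm makes at most $N$ adaptive queries in $C$ and returns a point of $C$.

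A reply $v$ to a query $x$ is an *inlier* if $\|v-T(x)\|\le\delta$, and an *outlier* otherwise. The adversary knows $T$, the algorithm and all queries so far, but cannot foresee random bits. It produces at most $f$ outliers in every run. The algorithm knows $\delta$ and $f\ge1$. Clipping replies to $C$ creates no outliers, so we assume $v\in C$.

We use signed indices $a\in\{\pm1,\dots,\pm d\}$, with $x_{-i}=-x_i$. Thus $\|x\|=\max_a x_a$, and the signed indices label the faces of a box.

### 3.1 FACE VOTES AND CONSTANT-COST DELETION

Fix an integer $k\ge1$ and put $r=D/k$. The state is a list of entries $(x^t,v^t,S_t)$ in order of creation. Each consists of a query, its reply, and the set of faces for which it currently votes. A vote moves its face inward by $r$:

$$u^t_a=D/2-r\,\#\{s\le t:a\in S_s\}.\tag{1}$$

Let $u$ denote these positions after the whole list. The current box is $\{x:x_a\le u_a\text{ for all }a\}$, and coordinate $i$ has width $u_i+u_{-i}$.

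**Algorithm 1** Face voting

Start with an empty list and an empty pool. At each step, query the center $x$ of the current box, receive $v$, and take the first applicable action.

1. **Shrink.** If some width is positive, choose for each coordinate $i$ of largest width one $a\in\{i,-i\}$ with $v_a\le x_a$. Append $(x,v,S)$, where $S$ contains the chosen faces.
2. **Accept.** If $\|v-x\|\le r+2\delta$, add a copy of $x$ to the pool.
3. **Delete.** Choose $a$ with $v_a>x_a+r+2\delta$, and let $s$ be the last entry voting for $a$. For every face $b$, remove $b$ from the first set $S_t$ with $t\ge s$ that contains it, if there is one. Discard entry $s$, which now has no votes, and the reply $v$.

**Lemma 1 (Constant-cost deletion).** *For arbitrary replies in $C$, Algorithm 1 is well defined, and every entry always satisfies*

$$v^t_a+\max_b\,(u^t_b-x^t_b)\le u^t_a+r\qquad(a\in S_t).\tag{2}$$

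*A shrink lowers the largest width by $r$. A deletion raises it by at most $2r$.*

If $v^t$ is an inlier, (2) says that $T$ carries the box at position $t$ at most $r+\delta$ beyond face $a$. A reply that triggers a deletion therefore contradicts the deleted entry, so one of the two is an outlier. The age of the deleted entry does not affect the cost.

**Theorem 2 (Error-preserving pool).** *However long Algorithm 1 runs, at most $k+3f$ of its steps are not acceptances. All but at most $f$ points in the pool have residual at most $D/k+3\delta$.*

Appendix A proves both statements. The algorithm needs to store only the votes and the pool. With one search tree per face, a step takes $O(d\log N)$ operations.

### 3.2 FROM A POOL TO ONE OUTPUT

Testing pool points against a fixed threshold is wasteful. Near the threshold, inliers alone can make a point pass for a long time and then fail. We instead raise the threshold by $2\delta$ whenever the test grows, so that every late failure proves that many outliers were spent.

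Given $P$ candidates, a tolerance $\theta$ and an integer $q\ge2$, put $n_\ell=(\lfloor4f/P\rfloor+1)q^\ell$. Let $L\ge0$ be the least integer with $n_L>2f$. *Test $\ell$* queries a candidate $z$ exactly $n_\ell$ times. It passes if at least half of the replies satisfy

$$\|v-z\|\le\theta+(2\ell+1)\delta.\tag{3}$$

Process the candidates in order. Apply tests $0,\dots,L$ to each, abandon it at its first failure, and return the first candidate that passes them all.

**Lemma 3 (Selection).** *Suppose $P\le4f$ and at least half of the candidates have residual at most $\theta$. The procedure uses at most $8(q+1)f$ queries and returns a point of residual at most $\theta+2(1+\lceil\log_qP\rceil)\delta$.*

Randomness is used once, to shorten the candidate list by sampling from the pool.

**Theorem 4 (Residual under noise and outliers).** *Let $1\le f\le N/64$, $\delta\ge0$ and $0\le\eta<1$. Put*

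$$q=\lfloor N/(16f)\rfloor,\qquad P=\min\{4f,\lceil8\ln(1/\eta)\rceil\}.$$

*In every dimension, face voting followed by sampling and selection uses at most $N$ queries. With probability at least $1-\eta$, its output satisfies*

$$\mathrm{res}_T(z)\le\frac{4D}{N}+\bigl(5+2\lceil\log_qP\rceil\bigr)\delta.$$

*For $\eta=0$, we have $P=4f$ and the algorithm is deterministic.*

For example, the residual is at most $4D/N+11\delta$ with probability $0.995$, even when $f=N/64$.

The theorem also covers any domain of diameter $D$ with a given nonexpansive retraction $\Pi$ from $\mathbb R^d$. Apply it to $T\circ\Pi$ on a surrounding cube of side $D$ and return $\Pi z$. Since $\Pi$ fixes $T(\Pi z)$, we have $\|\Pi z-T(\Pi z)\|\le\|z-T(\Pi z)\|$.

**Statistical efficiency under contamination.** Suppose a raw call at $x$ generates $T(x)+\zeta$. Conditionally on the full past, $\zeta$ is centered and $\mathbb E\|\zeta\|^p\le\nu^p$, with known $\nu>0$ and $1<p\le2$. An adversary inspects each sample and may replace it. It may do so for at most a fraction $\alpha$ of the sampling budget.

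**Corollary 5 (Contaminated heavy-tailed samples).** *Let $0<\varepsilon\le D$ and $W=\max\{1,(\nu/\varepsilon)^{p/(p-1)}\}$. There is $c_p>0$ such that, whenever $\alpha\le c_p/W$, a budget of $O_p\bigl((D/\varepsilon)W\log(2d)\bigr)$ samples gives residual at most $\varepsilon$ with probability at least $0.99$.*

At $p=2$, this is the order of the budget that Lee (2026) obtains without contamination. The tolerated fraction has the optimal order even for constant maps (Appendix B.3).

### 3.3 THE PRICE OF CONFIDENCE

Theorem 4 loses a factor of order $\ln\ln(1/\eta)/\ln(N/f)$ during selection. The next theorem shows that this loss belongs to the problem.

**Theorem 6 (Outliers amplify noise).** *Let $1\le f\le N$ and $\delta>0$, and let $K\ge2$ be an integer. Put $Q=\lceil7N/f\rceil$ and $R=Q^K$. Suppose*

$$N\ge R,\qquad d\ge R+2,\qquad D/\delta\ge e^{R^3}.$$

*For every randomized algorithm, some map and some admissible adversary force residual at least $K\delta$ with probability greater than $e^{-R^3}$.*

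The adversary hides a fixed point in a shrinking box. After each round of queries, it shifts the box so that almost every query has one clearly dominant signed coordinate, called its owner. The drift in a signed coordinate grows by $\delta$ each time the number of queries it owns grows by a factor $Q$. Replies from the last two drift levels remain inliers, and older replies form only an $O(1/Q)$ fraction. Queries near the hidden point, where the drift must vanish, go to a different coordinate in each round. Appendix C gives the construction.

For a fixed ratio $f/N$, Theorem 6 permits $N$ to be arbitrarily large. Taking $K$ large and $N\ge D/\delta$ shows that no deterministic algorithm guarantees $O(D/N+\delta)$ in all dimensions at a fixed positive outlier fraction. Both kinds of error are needed for this conclusion. One-edge repair gives that guarantee when $f=0$, and Theorem 4 gives it when $\delta=0$ and $f\le N/64$.

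Let $\varepsilon^*$ be the infimum of all $\varepsilon$ for which some algorithm has $\Pr\{\mathrm{res}_T(z)>\varepsilon\}\le\eta$ against every map and admissible adversary.

**Theorem 7 (Minimax residual).** *If $1\le f\le N/64$, $d\ge8N$ and $0<\delta/D\le\eta\le1/4$, then, up to absolute constant factors,*

$$\varepsilon^*\asymp\frac DN+\delta\left(1+\frac{\ln\ln(1/\eta)}{\ln(N/f)}\right).$$

*If instead $0\le\eta<\delta/D\le1/4$, the lower bound holds with $D/\delta$ in place of $1/\eta$.*

## 4 DISCUSSION AND CONCLUSION

In the maximum norm, a solver needs only most of its replies to be accurate. Constant-cost deletion keeps both the $D/N$ rate and the order of the inlier error while a constant fraction of replies are arbitrary. The remaining cost lies in being sure of one output. Theorem 7 determines that cost in high dimension, for failure probabilities down to $\delta/D$.

Our bounds do not match for much smaller failure probabilities. For deterministic algorithms at a fixed small outlier fraction, the multiplier of $\delta$ lies between orders $\ln\ln(D/\delta)$ and $\ln N$. We have not optimized the fraction $1/64$. Unlike one-edge repair, face voting takes an error bound as input and uses $O(dN)$ storage.

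## REFERENCES

Miklós Ajtai, Vitaly Feldman, Avinatan Hassidim, and Jelani Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2016.

Anonymous. One edge is enough: Error-preserving repair for stochastic fixed-point iteration. Submission to ICLR, 2027.

Robert S. Boyer and J Strother Moore. MJRTY: A fast majority vote algorithm. In *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

Mario Bravo and Juan Pablo Contreras. Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. *Mathematical Programming*, 2026.

Xi Chen, Yuhao Li, and Mihalis Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *Journal of the ACM*, 72(4), 2025.

Jelena Diakonikolas, Cristóbal Guzmán, and David Martínez-Rubio. Oracle complexity of stochastic fixed-point equations with nonexpansive maps. arXiv:2609.09524, 2026a.

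Jelena Diakonikolas, Cristóbal Guzmán, and David Martínez-Rubio. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026b.

Benjamin Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73(6), 1967.

Jongmin Lee. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484, 2026.

Gábor Lugosi and Shahar Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *The Annals of Statistics*, 49(1), 2021.

Andrzej Pelc. Searching games with errors: Fifty years of coping with liars. *Theoretical Computer Science*, 270, 2002.

Ronald L. Rivest, Albert R. Meyer, Daniel J. Kleitman, Karl Winklmann, and Joel Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20(3), 1980.

Shoham Sabach and Shimrit Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27(2), 2017.

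Katya Scheinberg and Miaolan Xie. Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis. arXiv:2511.19411, 2025.

Leonard J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6), 1996.

Robert C. Sine. On nonlinear contraction semigroups in sup norm spaces. *Nonlinear Analysis*, 3(6), 1979.

Paolo M. Soardi. Existence of fixed points of nonexpansive mappings in certain Banach lattices. *Proceedings of the American Mathematical Society*, 73(1), 1979.

Bengt von Bahr and Carl-Gustav Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36(1), 1965.

**Guide to the appendix.** Appendix A analyzes face voting. Appendix B treats selection, the residual bound and contaminated sampling. Appendix C proves the lower bounds and the minimax formula.

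## A FACE VOTING

*Proof of Lemma 1.* All widths start at $kr$. A shrink subtracts $r$ from exactly the largest widths, which are positive. A deletion removes at most one vote from each face, so it adds $0$, $r$ or $2r$ to each width. The widths therefore remain nonnegative multiples of $r$, and both claims about the largest width follow. The box is a nonempty subset of $C$.

At an acceptance or deletion, the box is the single point $x$, with $x_a=u_a$ for every $a$. The face chosen for deletion satisfies $u_a<v_a\le D/2$, so some entry votes for it. Thus the algorithm is well defined.

Consider a shrink at the center $x$ of a box with largest half-width $\rho$, creating entry $t$. Every face has $u^t_b-x_b\le\rho$. Every $a\in S_t$ has $u^t_a=x_a+\rho-r$ and $v_a\le x_a$. This proves (2) for the new entry. Earlier entries are unaffected.

Now delete entry $s$. Nothing changes for $t<s$. Let $t>s$, and let $a$ remain in $S_t$ after the deletion. Then $t$ was not the first entry at or after $s$ voting for $a$, so a vote for $a$ was removed at a position in $[s,t)$. By (1), $u^t_a$ rises by exactly $r$, while every $u^t_b$ rises by at most $r$. Hence the right side of (2) rises by $r$ and the left side by at most $r$. □

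*Proof of Theorem 2.* Consider a deletion with query $x$, reply $v$, face $a$ and entry $s$. Just before it, $x_b=u_b\le u^s_b$ for every $b$. Also $x_a=u^s_a$, because $s$ casts the last vote for $a$. By (2),

$$v^s_a+\|x-x^s\|\le v^s_a+\max_b(u^s_b-x^s_b)\le x_a+r<v_a-2\delta.$$

Two inliers would satisfy $\|v-v^s\|\le\|x-x^s\|+2\delta$. So $v$ or $v^s$ is an outlier. Both are discarded, so different deletions use disjoint pairs of replies. There are therefore at most $f$ deletions.

The largest width starts at $kr$ and stays nonnegative. Lemma 1 then allows at most $k+2f$ shrinks, which proves the first claim. A point accepted on an inlier has residual at most $\|x-v\|+\delta\le r+3\delta$. At most $f$ acceptances use outliers. □

## B SELECTION AND STATISTICAL GUARANTEES

### B.1 PROOF OF LEMMA 3

If $\mathrm{res}_T(z)\le\theta$, every inlier at $z$ satisfies (3). Rejecting such a candidate requires more than $n_0/2>2f/P$ outliers. There are at least $P/2$ such candidates, so they cannot all be rejected. The procedure therefore returns a point.

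That point received at least $n_L/2>f$ replies satisfying (3) in test $L$, and one of them is an inlier. Its residual is at most $\theta+(2L+2)\delta$. Since $n_0P>4f$, we have $L\le\lceil\log_qP\rceil$.

It remains to count queries. Suppose $z$ fails test $\ell\ge1$.

- If $\mathrm{res}_T(z)\le\theta+2\ell\delta$, every reply violating (3) in test $\ell$ is an outlier.
- Otherwise, every reply satisfying (3) in test $\ell-1$ is an outlier.

In both cases at least $n_{\ell-1}/2$ outliers were spent on this candidate, which used at most $2n_\ell=4q(n_{\ell-1}/2)$ queries. All such candidates together use at most $4qf$ queries.

Test $0$ on the other candidates uses at most $Pn_0\le4f+P\le8f$ queries. If $L\ge1$, the winner's remaining tests use at most $2n_L=2qn_{L-1}\le4qf$. The total is at most $8(q+1)f$. □

### B.2 PROOF OF THEOREM 4

Run Algorithm 1 with $k=\lceil N/4\rceil$ until the pool has $4f$ points. By Theorem 2, this takes at most $k+7f$ queries, and at least three quarters of the pool have residual at most $\theta=4D/N+3\delta$.

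If $P=4f$, use the whole pool as the candidate list. Otherwise, draw $P$ candidates independently and uniformly from it. The map and the pool are fixed before these draws. By Hoeffding's inequality, fewer than half of the candidates have residual at most $\theta$ with probability at most $e^{-P/8}\le\eta$.

Outside this event, Lemma 3 gives the residual bound whatever the adversary does next. The number of queries is at most

$$k+15f+8qf\le\frac N4+16f+\frac N2\le N.$$

If the candidates or the budget run out, return any point. □

### B.3 PROOF OF COROLLARY 5

Take $N=64\lceil D/(8\varepsilon)\rceil$, $f=N/64$ and $\eta=1/200$. Theorem 4 gives residual at most $\varepsilon/2+11\delta$. Form each reply as the coordinate median of $J$ successive means of $B$ samples. Here $J$ is the least odd integer at least $\log_2d+15$, and $B$ is the least positive integer for which

$$\delta:=512\,\nu B^{-(p-1)/p}\le\varepsilon/22.$$

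Then $B=O_p(W)$, so the budget $NJB$ has the stated order.

Real martingale differences satisfy $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for $1\le p\le2$ (von Bahr & Esseen, 1965). Hence, before contamination, each coordinate of a block mean has conditional expected absolute error at most $2\nu B^{-(p-1)/p}$. Its error exceeds $\delta$ with conditional probability at most $2^{-8}$.

A reply can be an outlier only in one of two ways.

1. At least $J/4$ of its blocks contain a replaced sample. This affects at most $4\alpha BN\le N/128$ replies, provided $\alpha\le1/(512B)$.
2. In some coordinate, at least $J/4$ of its block means have error above $\delta$ before contamination. Successive conditioning and a union bound give probability at most $d\,2^J2^{-2J}\le2^{-15}$. By Markov's inequality, this affects more than $N/128$ replies with probability at most $2^{-8}$.

Except with probability $2^{-8}$, the run therefore agrees with one against an admissible adversary, obtained by answering exactly whenever an $(f+1)$st outlier would occur. The total failure probability is at most $2^{-8}+1/200<0.01$. □

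**Sharpness of the contamination level.** This is the usual obstruction for robust mean estimation (cf. Lugosi & Mendelson, 2021). Let $6\varepsilon\le\min\{D,\nu\}$ and $\pi=(6\varepsilon/\nu)^{p/(p-1)}$. For the constant map $3\varepsilon e_1$, return $3\varepsilon e_1/\pi$ with probability $\pi$, and zero otherwise. The centered $p$th moment is at most $2(3\varepsilon)^p\pi^{1-p}\le\nu^p$.

If $\alpha\ge2\pi$, the adversary can erase every nonzero sample with probability at least $1/2$, independently of the algorithm's randomness. The transcript is then that of the noiseless zero map. The two maps share no point of residual at most $\varepsilon$, so success probability $0.99$ on both is impossible.

## C LOWER BOUNDS

Throughout C.1–C.3, assume the hypotheses of Theorem 6. We take $d=R+2$, since further coordinates can be ignored and mapped to zero. Note that $Q\ge7$ and $R\ge Q^2\ge49$.

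### C.1 A FAMILY OF NONEXPANSIVE MAPS

Let $U_1\supseteq U_2\supseteq\cdots$ be nonempty closed boxes in $C$, and let $h_{m,a}\in\{0,\dots,K\}$ be *levels*. In this appendix, $u^m_a$ and $l^m_a$ denote the largest and smallest values of signed coordinate $a$ on $U_m$. Define

$$\gamma^m_a(x)=u^m_a-x_a-\mathrm{dist}(x,U_m),\qquad\mu^m_a(x)=\min\{\gamma^m_a(x),\,l^m_a-x_a\},$$

$$g^j_a(x)=\max_{m\le j}\ \min\{h_{m,a}\delta,\,[\mu^m_a(x)]_+\},\qquad T^j(x)_i=x_i+g^j_i(x)-g^j_{-i}(x).\tag{4}$$

Because the boxes are nested, $\gamma^m_a(x)$ is nonincreasing in $m$.

**Lemma 8.** *Each $T^j$ is a nonexpansive self-map of $C$, and $\mathrm{res}_{T^j}(x)=\max_ag^j_a(x)$.*

*Proof.* The function $x_a+\mu^m_a(x)=\min\{u^m_a-\mathrm{dist}(x,U_m),\,l^m_a\}$ is 1-Lipschitz. Hence so is

$$x_a+g^j_a(x)=\max_{m\le j}\min\bigl\{x_a+h_{m,a}\delta,\ \max\{x_a,\,x_a+\mu^m_a(x)\}\bigr\}.$$

Choose $c\in U_j$. Since $l^m_a\le c_a$ for $m\le j$, we have $0\le g^j_a(x)\le[c_a-x_a]_+$. Thus $g^j_{-i}$ vanishes on $\{x_i\le c_i\}$, and $g^j_i$ vanishes on $\{x_i\ge c_i\}$. This gives the residual formula.

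It also shows that $T^j(x)_i$ is 1-Lipschitz on each of these closed half-spaces. Splitting a segment at their common boundary shows that it is 1-Lipschitz everywhere. Finally, $T^j(x)_i$ lies between $x_i$ and $c_i$, so $T^j(x)\in C$. □

### C.2 ASSIGNING OWNERS BY SHIFTING THE BOX

Put

$$G=2d^2Q,\qquad\Gamma=12G,\qquad w_m=(D/2)\,\Gamma^{1-2m}.$$

Then $\Gamma\le R^4$ and $2K\Gamma^{2R+3}\le e^{R^3}\le D/\delta$. Consequently $w_{R+2}\ge K\delta$.

The box $U_m$ has half-width $\Gamma w_m$ in coordinate $m$, and half-width $w_m$ in every other coordinate. The first box is centered at zero and lies in $C$. To obtain the center of $U_{m+1}$, shift each coordinate $i$ of the center of $U_m$ by $j_i/(2G)$ times that coordinate's half-width, where $j_i\in\{0,\dots,G-1\}$. The largest half-width of $U_{m+1}$ is $w_m/\Gamma$, so each of these $G^d$ choices gives $U_{m+1}\subseteq U_m$.

**Lemma 9 (Owners).** *Let $m\le R+1$. Given $U_m$ and a finite multiset $X\subset C$, one can choose $U_{m+1}$ so that all but at most $|X|/Q$ points $x\in X$ have an owner. An owner is a signed index $a$ such that:*

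1. *$\gamma^{m+1}_b(x)<0$ for every $b\ne a$;*
2. *$\mu^{m+1}_a(x)\ge K\delta$;*
3. *$\mu^m_a(x)\ge K\delta$, unless $a=\pm m$.*

*Proof.* Choose the $j_i$ independently and uniformly, and let $c$ be the new center. Fix $x$, and write $y=c-x$, $w=w_m$ and $s=w/\Gamma$. Consider the conditions

$$|y_m|\ge3w,\qquad|y_a-y_b|>2s\quad\text{for all distinct signed indices }a,b.\tag{5}$$

The possible values of $y_m$ are spaced by $\Gamma w/(2G)=6w$. So the first condition fails with probability at most $1/G$.

For a fixed pair $a,b$, condition on all coordinates except $|a|$. Failure confines that coordinate to an interval of length at most $4s=w/(3G)$. Its spacing is at least $w/(2G)$, so this has probability at most $1/G$. There are $2d^2-d$ pairs. Hence (5) fails with probability at most $2d^2/G=1/Q$, and some choice of $c$ makes it fail for at most $|X|/Q$ points.

Suppose (5) holds, and let $a$ satisfy $y_a=\|y\|\ge3w$. We have $\mathrm{dist}(x,U_{m+1})\ge\|y\|-s$. For $b\ne a$, it follows that

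$$\gamma^{m+1}_b(x)\le(y_b+s)-(\|y\|-s)<0.$$

Both boxes contain $c$, so both lie within distance $y_a$ of $x$. Therefore

$$\gamma^{m+1}_a(x)\ge u^{m+1}_a-c_a\ge w_{m+1},\qquad\gamma^m_a(x)\ge u^m_a-c_a\ge w/2.$$

Also $l^{m+1}_a-x_a\ge y_a-s\ge2w$. If $a\ne\pm m$, then $l^m_a-x_a\ge y_a-2w\ge w$. All four lower bounds are at least $w_{R+2}\ge K\delta$. □

### C.3 PROOF OF THEOREM 6

**The reply strategy.** Pad the algorithm to exactly $N$ queries. Divide them into $R$ consecutive rounds, possibly empty, of at most $B=\lceil N/R\rceil\le2N/R$ queries each.

At the start of round $m$, the boxes $U_1,\dots,U_m$ and the owners of earlier queries have been chosen. Let $h_{m,a}$ be the largest $j\in\{1,\dots,K\}$ such that $a$ owns at least $Q^jB$ earlier queries, or zero if there is no such $j$. Answer each query $x$ of the round by $T^m(x)$. Then apply Lemma 9 to the round's queries, taking the first valid choice of $U_{m+1}$ in a fixed order.

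After the algorithm outputs $z$, apply Lemma 9 with $m=R+1$ and $X=\{z\}$. Since $1/Q<1$, the point $z$ has an owner $a^*$. Set $h_{R+2,a^*}=K$, and set all other levels with first index $R+1$ or $R+2$ to zero. The *final map* is $T=T^{R+2}$. By Lemma 8 and property 2, it is nonexpansive and $\mathrm{res}_T(z)\ge K\delta$.

**The final map leaves at most $f$ outliers.** At most $N/Q$ queries have no owner. We count all of them as outliers.

Let $H_a=\max_mh_{m,a}$, and consider a query $x$ of round $m$ with owner $a$. For $b\ne a$ and $j>m$, property 1 gives $\mu^j_b(x)\le\gamma^{m+1}_b(x)<0$. So only the drift in $a$ can change at $x$ after round $m$, and

$$\|T(x)-T^m(x)\|=g^{R+2}_a(x)-g^m_a(x)\le H_a\delta-g^m_a(x).$$

If $m\ne|a|$, property 3 gives $g^m_a(x)\ge h_{m,a}\delta$. The reply can therefore be an outlier only if $H_a\ge2$ and either $m=|a|$ or $h_{m,a}<H_a-1$.

Round $|a|$ contains at most $B$ queries. At the start of any round with $h_{m,a}<H_a-1$, the index $a$ owns fewer than $Q^{H_a-1}B$ queries. These rounds together thus contain at most $Q^{H_a-1}B+B$ queries owned by $a$. When $H_a\ge2$, the number of outliers owned by $a$ is consequently at most

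$$Q^{H_a-1}B+2B\le2Q^{H_a-1}B.\tag{6}$$

Let $N_a$ be the total number of queries owned by $a$. If $a\ne a^*$ and $H_a\ge2$, the level rule gives $N_a\ge Q^{H_a}B$, so (6) is at most $2N_a/Q$. For $a^*$, it equals $2Q^{K-1}B\le4N/Q$. Since $\sum_aN_a\le N$, the total number of outliers is at most

$$\frac NQ+\frac{2N}Q+\frac{4N}Q\le f.$$

**Fixing the map before the run.** A final map is determined by $R+1$ grid choices and a table of levels. It therefore belongs to a family $\mathcal F$, independent of the algorithm, with

$$|\mathcal F|\le G^{d(R+1)}(K+1)^{2d(R+2)}\le R^{6(R+2)^2}<e^{R^3}.$$

Run the randomized algorithm against the reply strategy. Some $T\in\mathcal F$ is the final map with probability greater than $e^{-R^3}$.

Fix this $T$ in advance. Let the adversary follow the reply strategy until doing so would create an $(f+1)$st outlier for $T$, and answer exactly from then on. This adversary is admissible. For every random seed whose final map is $T$, it never departs from the strategy. The output for each such seed has residual at least $K\delta$. □

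### C.4 PROOF OF THEOREM 7

**Upper bound.** In Theorem 4, we have $q\ge N/(20f)\ge(N/f)^{1/4}$ and $P\le9\ln(1/\eta)$. Substitution gives the stated order.

**The term $\delta$.** Answer every query by zero. These replies are inliers for both constant maps $\pm\delta e_1$, and every output has residual at least $\delta$ for one of them. One of the two maps therefore forces this residual with probability at least $1/2$. Hence $\varepsilon^*\ge\delta$.

**The term $D/N$.** We include a short version of the sign-chain argument of Diakonikolas et al. (2026a). Let $n=8N$, draw $\sigma\in\{\pm1\}^n$ uniformly, and answer exactly with

$$T(x)_j=\sigma_j\bigl[\min\{D/2,\sigma_1x_1,\dots,\sigma_{j-1}x_{j-1}\}\bigr]_+\qquad(j\le n),$$

the other coordinates being zero. This is a nonexpansive self-map of $C$.

The reply at $x$ is determined by the signs up to the first $j$ with $\sigma_jx_j\le0$. Reveal those signs, or all signs if there is no such $j$. The unrevealed signs remain independent and uniform. Each newly revealed sign ends the disclosure with probability at least $1/2$, so a query reveals at most two new signs in conditional expectation. By Markov's inequality, $\sigma_n$ stays hidden with probability at least $3/4$. Thus $\sigma_nz_n\le0$ with probability at least $3/8$.

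Induction gives $\sigma_jz_j\ge D/2-j\,\mathrm{res}_T(z)$. On the preceding event, the residual is therefore at least $D/(16N)$. Averaging supplies a fixed $\sigma$, and hence $\varepsilon^*\ge D/(16N)$.

**The iterated logarithm.** Put $\lambda=\ln\min\{1/\eta,D/\delta\}$ and $K=\lfloor\ln\lambda/(3\ln Q)\rfloor$, with $Q=\lceil7N/f\rceil$. Suppose $K\ge2$, and let $R=Q^K$. Then $D/\delta\ge e^{R^3}$ and $\eta\le e^{-R^3}$.

If $R\le N$, Theorem 6 gives $\varepsilon^*\ge K\delta$. If $R>N$, then

$$\varepsilon^*\ge\frac D{16N}\ge\frac{e^{R^3}}{16R}\,\delta\ge K\delta.$$

Together with $\varepsilon^*\ge\delta$, this gives $\varepsilon^*\ge\max\{1,K\}\delta$ for every value of $K$. Since $Q\le(N/f)^{3/2}$,

$$\varepsilon^*\ge\frac{K+1}2\,\delta\ge\frac{\delta\ln\lambda}{9\ln(N/f)}.$$

The largest of the three lower bounds is at least one third of their sum. This proves both assertions of Theorem 7. □
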